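# Information Discriminant Analysis with Few Samples per Class: A Sharp Threshold for the Existence of a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information discriminant analysis (IDA) extracts $m$ features by maximizing a log-determinant measure of class separability. The measure involves only projected covariances, and so it has been recommended for problems in which the class covariance estimates are singular. We ask whether there is then anything to maximize. The supremum is infinite, so a solution has to be a finite local maximum. We consider $c$ Gaussian classes in dimension $n$, with an $m$-dimensional signal subspace and $m+q$ samples per class. Among all subspaces whose angles with the signal subspace stay away from $90^\circ$, there is asymptotically either one local maximum or none. The probability that there is one is $\exp(-\kappa\,c\,(n/c)^{q/2})+o(1)$, with an explicit constant $\kappa$. Thus IDA needs $c\gg n^{q/(q-2)}$ classes when $q\ge3$, and no polynomial number suffices when $q=2$. The signal subspace itself can be estimated from a nearly linear number of classes.

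**Index Terms**—Feature extraction, information discriminant analysis, small sample size problem, local maxima, high-dimensional statistics, phase transition.

## 1 Introduction

In face and speaker recognition, the training data often consists of many classes with a few samples each. Every class covariance estimate is then singular. The usual response to this *small sample size problem* is to regularize the estimates [5], or to work with their null spaces, along which the training data piles up [6].

Information discriminant analysis (IDA), due to Nenadic [1], appears to need neither remedy. Its objective, the $\mu$-measure, also occurs in [2] and as a profile likelihood in [3], [4]. It depends on a class covariance only through its image in the $m$-dimensional feature space. It is argued in [1, Section 5.2] that the optimization is therefore well defined whenever $m$ is below the ranks of the class covariances. The projected covariances are indeed nonsingular for almost every projection. However, the exceptional projections send the objective to $+\infty$, so a maximizing routine is drawn toward them. *When does the $\mu$-measure still have a finite local maximum?*

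Existing theory suggests that a nearly linear number of classes should do. In fixed dimension, unbounded likelihoods can have consistent local maxima [8], and a common parameter can be estimated despite one unknown variance per group [7]. For smooth losses with $n$ parameters, somewhat more than $n\log n$ independent observations give a consistent solution [9], and even reproduce the population landscape [10]. The sharpest results concern sample sizes proportional to $n$. They include the existence threshold for logistic regression [11] and the description of the local minima of smooth nonconvex risks by Asgari, Montanari, and Saeed [12], [13]. Nonsmooth losses can create additional local minima [14]. None of these results covers a loss with poles in growing dimension, and the likelihood theory in [4] keeps the dimension fixed.

In this paper, we answer the question for every $m$ and every fixed class size allowed by the rank condition of [1]. With $m+q$ samples per class, the required number of classes is of order $n^{q/(q-2)}$. We also find the limiting probability of existence inside the critical window. To our knowledge, neither this superlinear threshold nor the limit law has appeared before.

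The proof adapts three known devices: the leave-one-out description of residuals by a proximal map [15], the resolvent method for sample covariance matrices [16], and integration against a prior, as in PAC-Bayesian bounds [17]. The main new step excludes local maxima that are held in place by many nearby poles.

Section 2 sets up the model, and Section 3 proves the threshold. Section 4 gives an example. Shrinkage and the scope of the result are discussed in Section 5, and Section 6 concludes. Supporting estimates are proved in the Appendices.

## 2 IDA and the Small Sample Size Problem

Consider $c$ equiprobable classes in $\mathbb R^n$ with $\ell$ training samples each. Let $\hat\Sigma_i$ be the sample covariance of class $i$ (divisor $\ell$), and let $\hat\Sigma$ be that of the pooled data (divisor $c\ell$). For a full-rank $T\in\mathbb R^{m\times n}$, the $\mu$-measure [1, (8)] is

$$\hat\mu(T)=\frac12\Big[\log|T\hat\Sigma T^{\mathrm T}|-\frac1c\sum_{i=1}^c\log|T\hat\Sigma_iT^{\mathrm T}|\Big].\tag{1}$$

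It depends only on the row space of $T$. Put

$$d=n-m,\qquad k=\ell-1,\qquad q=\ell-m .$$

Each $\hat\Sigma_i$ has rank $k$, so the rank condition of [1] reads $q\ge2$. We keep $m$ and $q$ fixed and let $n\to\infty$, with $n^{1+\delta}\le c\le n^{1/\delta}$ for some fixed $\delta>0$.

We use the model of [1, Corollary 1], in which IDA with known moments is Bayes-optimal. In class $i$, the first $m$ coordinates (the signal) are $\mathcal N(\boldsymbol m_i,\Phi_i)$. The other $d$ coordinates (the noise) are $\mathcal N(0,I_d)$ and independent of the signal. By the invariance of (1), this covers any mixing matrix and any noise covariance. Angles are measured in these coordinates.

The pairs $(\boldsymbol m_i,\Phi_i)$ are drawn independently from a fixed law with compact support in $\mathbb R^m\times\{A\succ0\}$, with $\mathbb E\boldsymbol m_i=0$. Let $\Phi=\mathbb E[\Phi_i+\boldsymbol m_i\boldsymbol m_i^{\mathrm T}]$, and for $A\succeq0$ define

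$$\Gamma(A)=\mathbb E(\Phi_i+A)^{-1}-(\Phi+A)^{-1},\qquad \Gamma=\Gamma(0).$$

With $x=(\Phi+A)^{-1}v$, expanding the square gives

$$v^{\mathrm T}\Gamma(A)v=\mathbb E\big\|(\Phi_i+A)^{-1/2}(\Phi-\Phi_i)x\big\|^2+\mathbb E(\boldsymbol m_i^{\mathrm T}x)^2 .$$

We assume $\Gamma\succ0$. By this identity, the assumption says only that no signal direction is itself noise. It implies $\Gamma(A)\succ0$ for all $A\succeq0$.

A feature space with no direction orthogonal to the signal subspace has a unique representation $T=[I_m,\,W^{\mathrm T}]$, with $W\in\mathbb R^{d\times m}$. The singular values of $W$ are the tangents of its principal angles with the signal subspace. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Fix an arbitrarily large $R$, and let

$$\mathcal W=\{W:\|W\|\le R\}.$$

Taking orthonormal contrasts within class $i$, we have $\ell\hat\Sigma_i=[S_i,G_i]^{\mathrm T}[S_i,G_i]$. Given the class parameters, $S_i\in\mathbb R^{k\times m}$ has independent $\mathcal N(0,\Phi_i)$ rows and $G_i\in\mathbb R^{k\times d}$ is standard Gaussian. These matrices are independent of each other and of the sample means. Up to an additive constant, $-\hat\mu$ equals

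$$F(W)=\frac1c\sum_i\rho(Y_i)-U(W),\qquad Y_i=Y_i(W)=S_i+G_iW,\tag{2}$$

where $\rho(Y)=\frac12\log|Y^{\mathrm T}Y|$ and $U(W)=\frac12\log|T\hat\Sigma T^{\mathrm T}|$.

**Proposition 1.** *For large $n$, $\sup\hat\mu=+\infty$ almost surely. With probability tending to one, every class produces a pole of $\hat\mu$ within distance $O(\log c/\sqrt n)$ of $W=0$.*

**Proof.** At $W=-G_i^{\mathrm T}(G_iG_i^{\mathrm T})^{-1}S_i$ we have $Y_i=0$. Near this point, all other terms of (2) are bounded above, since $\hat\Sigma\succ0$. The distance bound follows from Lemma 2(a) below. □

From now on, a *local maximum* of $\hat\mu$ means one at which $\hat\mu$ is finite. Note that when $c\ll n^2/\log^2n$, all $c$ classes have poles well inside the usual error radius $\sqrt{n/c}$.

## 3 Local Maxima of the μ-Measure

A fixed linear change of the signal coordinates makes $\Gamma=I_m$, and we assume this in the proofs. We also assume $q\ge3$. The case $q=2$ is treated in Appendix IV.

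### 3.1 Basic Estimates

Put

$$\eta=\sqrt{n/c},\qquad L=\log^2c,\qquad \Lambda=\eta^{0.8},\qquad \mathcal D=\{W:\|W\|\le\eta^{0.9}\}.$$

Any positive power of $\eta$ times any power of $L$ tends to zero. The letter $C$ denotes constants independent of $n$, and all $o(\cdot)$ terms are uniform and nonrandom. A probability is *overwhelming* if it is $1-O(c^{-p})$ for every $p$. For a set $J$ of classes, $G_J$ is the vertical stack of the $G_i$ with $i\in J$, and similarly for other families.

Let $Y=\sum_b\sigma_bu_bv_b^{\mathrm T}$ be a singular value decomposition, with $\sigma(Y):=\sigma_1\le\dots\le\sigma_m$. Let $M=Y^{\mathrm T}Y$, and let $P$ project onto the $(q-1)$-dimensional complement of the range of $Y$. The gradient of $\rho$ and its derivative are

$$\psi(Y)=YM^{-1},\qquad D\psi(Y)[Z]=PZM^{-1}-\psi Z^{\mathrm T}\psi .\tag{3}$$

With $\zeta_b=Zv_b/\sigma_b$, the Hessian form is therefore

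$$\rho''(Y)[Z]=\sum_b\|P\zeta_b\|^2-\sum_{b,b'}(u_b^{\mathrm T}\zeta_{b'})(u_{b'}^{\mathrm T}\zeta_b).\tag{4}$$

For a rank-one direction, with $y=\psi v/\|\psi v\|$, it becomes

$$\rho''(Y)[xv^{\mathrm T}]=v^{\mathrm T}M^{-1}v\,\big(\|Px\|^2-(y^{\mathrm T}x)^2\big).\tag{5}$$

**Lemma 1.** *Let $Y\in\mathbb R^{k\times m}$ have independent $\mathcal N(0,A)$ rows, with $q\ge2$. Uniformly over $A$ in a compact set of positive definite matrices:*

*(a) $\mathbb P(\sigma(Y)\le t)=(1+o(1))\,t^q\,\mathbb E(g^{\mathrm T}A^{-1}g)^{q/2}/q!$ as $t\to0$, where $g\sim\mathcal N(0,I_m)$.*

*(b) $\mathbb E\phi(Y)\le C$, where $\phi(Y)=\prod_b\min(\sigma_b,1)^{-\frac{10}{11}(q+2b-2)}$.*

To separate the poles from the rest of the objective, fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,m]$ and $0$ on $[m+1,\infty)$. Let $\tilde\psi(Y)=\chi(\Lambda^2\operatorname{tr}M^{-1})\psi(Y)$. This smooth map equals $\psi$ when $\sigma(Y)\ge\Lambda$. Its $j$th derivative is $O(\bar\sigma^{-j-1})$, where $\bar\sigma=\max(\sigma,\Lambda)$. Define

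$$V(W)=\frac1c\sum_iG_i^{\mathrm T}\tilde\psi(Y_i)-\nabla U(W),\qquad J(W)=\{i:\sigma(Y_i)<\Lambda\}.$$

**Lemma 2.** *There is a constant $K$ such that the following hold with overwhelming probability.*

*(a) $\|\hat\Sigma-\Sigma\|_2\le C\eta$, where $\Sigma=\operatorname{diag}(\Phi,I_d)$. For all $i$, $j$, and $J$,*

$$\|S_i\|^2\le L,\qquad \|G_iG_j^{\mathrm T}-d\,\delta_{ij}I\|_2\le\sqrt{nL},\qquad \|G_J\|_2^2\le C(n+|J|L).$$

*If $|J|\le3n/L$, then $\|G_JG_J^{\mathrm T}/n-I\|_2=o(1)$. This part also holds for $q=2$.*

*(b) For all $W\in\mathcal W$ and $\|H\|\le1$, we have $|J(W)|\le Kn$ and*

$$\frac1c\sum_i\frac{1+\|G_iH\|^2}{\bar\sigma(Y_i)^2}\le C,\qquad \|V(W)-W\Gamma(W^{\mathrm T}W)\|\le C\eta\sqrt L .$$

*(c) For all $W\in\mathcal D$, we have $|J(W)|\le n/L$ and $\|DV(W)-I\|_2=o(1)$.*

The last estimate concerns the noise alone. Choose $a\le m$ and a set $J$. For each $i\in J$, choose $s_i\le m$, a matrix $O_i\in\mathbb R^{k\times(s_i+q-1)}$ with orthonormal columns, and a matrix $D_i\in\mathbb R^{a\times s_i}$. For $\epsilon>0$, define operators on $\mathbb R^{d\times a}$ by

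$$B_iX=O_i^{\mathrm T}G_iXD_i,\qquad \mathcal R=\Big(\epsilon I+\sum_{i\in J}B_i^*B_i\Big)^{-1}.$$

Let $\mathcal T\in\mathbb R^{a\times a}$ be the partial trace of $\mathcal R$. That is, $y^{\mathrm T}\mathcal Ty'=\sum_x\langle xy^{\mathrm T},\mathcal R(xy'^{\mathrm T})\rangle$, where $x$ runs over an orthonormal basis of $\mathbb R^d$. Put $\Xi_i=D_i^{\mathrm T}\mathcal TD_i$, and let $\mathcal L_i$ be right multiplication by $\Xi_i(I+\Xi_i)^{-1}$.

**Lemma 3.** *Fix $K,K',\epsilon>0$. With overwhelming probability, simultaneously for all such choices with $|J|\le Kn$ and $\|D_i\|^2\le K'L/n$,*

$$\sum_{i\in J}\|B_i\mathcal RB_i^*-\mathcal L_i\|\le n^{3/4}.$$

The three lemmas are proved in Appendices I–III. Below, we work on the events of Lemmas 2 and 3.

### 3.2 Localization

By (4), a nearly singular class has very large curvature of both signs. Many such classes might together hold a local maximum in place far from the signal subspace. We show that this does not happen.

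**Theorem 1 (Localization).** *With probability tending to one, every local maximum of $\hat\mu$ in $\mathcal W$ lies in $\mathcal D$.*

**Proof.** Let $W$ be such a point. Let $M_i=Y_i^{\mathrm T}Y_i$, and let $\lambda_1\ge\dots\ge\lambda_m\ge1$ be the eigenvalues of

$$Q=I_m+\frac1c\sum_iM_i^{-1}.$$

By Lemma 2(a), $\nabla^2U$ is bounded on $\mathcal W$. Hence $\nabla^2F\succeq0$ gives

$$\frac1c\sum_i\rho''(Y_i)[G_iH]\ge-C\|H\|^2\qquad\text{for all }H.\tag{6}$$

*Step 1: Two bounds in terms of $Q$.* In (6), take $H=G_j^{\mathrm T}yv^{\mathrm T}/\sqrt n$, with $y$ as in (5) for class $j$. By Lemma 2(a), the $j$th summand is at most $-\frac n2v^{\mathrm T}M_j^{-1}v$. Every other summand is at most $Lv^{\mathrm T}M_i^{-1}v$. Thus

$$M_j^{-1}\preceq CL\eta^{-2}Q\qquad\text{for all }j.\tag{7}$$

Next, $\nabla F=0$ gives $V(W)=-\frac1c\sum_{i\in J(W)}G_i^{\mathrm T}(\psi-\tilde\psi)(Y_i)$. Since $\|G_{J(W)}\|_2^2\le CnL$, we get $\|V(W)v\|^2\le CL\eta^2v^{\mathrm T}Qv$. By Lemma 2(b), the same bound holds for $\|W\Gamma(W^{\mathrm T}W)v\|^2$. As $\Gamma(W^{\mathrm T}W)\succeq I/C$ on $\mathcal W$,

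$$\text{the $a$th largest eigenvalue of }W^{\mathrm T}W\text{ is at most }CL\eta^2\lambda_a.\tag{8}$$

Call $a$ *active* if $\lambda_a\ge L^4$. By (8), it suffices to show that no index is active.

*Step 2: An active index requires many nearly singular classes.* Fix an active $a$, and put $t_a=L^2\eta/\sqrt{\lambda_a}\le\eta$. Let $s_i$ be the number of singular values of $Y_i$ that are at most $t_a$. We claim that

$$\sum_is_i(s_i+q-1)\ge1.98\,an.\tag{9}$$

Let the columns of $E\in\mathbb R^{m\times a}$ be the leading $a$ eigenvectors of $Q$, scaled so that $E^{\mathrm T}QE=I_a$. Then $\|E\|_2^2=1/\lambda_a$. For each class with $s_i\ge1$, use the singular value decomposition of $Y_i$ to define

$$D_i=c^{-1/2}E^{\mathrm T}[v_1/\sigma_1,\dots,v_{s_i}/\sigma_{s_i}].$$

Let the columns of $O_i$ be $u_1,\dots,u_{s_i}$, followed by an orthonormal basis of the range of $P$. These classes lie in $J(W)$, and $\|D_i\|^2\le CL/n$ by (7). So Lemma 3 applies, and we use it with $\epsilon=1/(800mK)$.

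By Lemma 2(b), the singular values above $t_a$ contribute at most $C/\lambda_a+C\eta^2/(\lambda_at_a^2)=O(L^{-4})$ to $E^{\mathrm T}QE$. Therefore

$$\sum_iD_iD_i^{\mathrm T}=I_a-o(1).\tag{10}$$

Now take $H=XE^{\mathrm T}$ in (6), and expand each summand by (4). Collect the vectors $\zeta_b$ of class $i$ into $\zeta_i^{-}$ for $b\le s_i$ and into $\zeta_i^{+}$ for $b>s_i$. Then $\zeta_i^-=\sqrt c\,G_iXD_i$. Let $\mathcal S_iX$ be the symmetric part of the top $s_i\times s_i$ block of $B_iX$. The terms of (4) with all indices at most $s_i$ add up to

$$c\,\big(\|B_iX\|^2-2\|\mathcal S_iX\|^2\big).$$

The other terms add up to at most $\|\zeta_i^+\|^2+2\|\zeta_i^-\|\|\zeta_i^+\|$. Treating $J(W)$ and its complement separately, Lemma 2 gives

$$\frac1c\sum_i\|\zeta_i^-\|^2\le CL^2\|X\|^2,\qquad \frac1c\sum_i\|\zeta_i^+\|^2\le C\Big(\frac{L\eta^2}{\lambda_at_a^2}+\frac1{\lambda_a}\Big)\|X\|^2\le\frac{C}{L^3}\|X\|^2 .$$

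By the Cauchy–Schwarz inequality, the other terms thus contribute at most $o(1)\|X\|^2$ to (6). Also, $\|H\|^2\le L^{-4}\|X\|^2$. Hence, for large $n$,

$$2\|\mathcal S_jX\|^2\le\langle X,\mathcal R^{-1}X\rangle\qquad\text{for all }j\text{ and }X.$$

For a unit vector $x\in\mathbb R^{s_j}$, let $N$ be $xx^{\mathrm T}$ padded with $q-1$ zero rows. Then $\langle N,B_jX\rangle^2\le\|\mathcal S_jX\|^2$. Choosing $X=\mathcal RB_j^*N$, we obtain

$$\langle N,B_j\mathcal RB_j^*N\rangle\le\tfrac12 .\tag{11}$$

Call $j$ *regular* if its summand in Lemma 3 is at most $n^{-1/8}$. At most $n^{7/8}$ classes are not regular. For regular $j$, (11) gives $\Xi_j(I+\Xi_j)^{-1}\preceq(\frac12+n^{-1/8})I$, and so $\Xi_j\preceq2I$. Removing the other classes changes (10) by $o(1)$. It follows that

$$\operatorname{tr}\mathcal R=\operatorname{tr}\mathcal T\le2\sum_{j\text{ regular}}\operatorname{tr}\Xi_j\le4mKn .$$

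Consequently,

$$ad-\frac n{200}\le ad-\epsilon\operatorname{tr}\mathcal R=\sum_i\operatorname{tr}(B_i\mathcal RB_i^*)\le\frac12\sum_is_i(s_i+q-1)+o(n),$$

which proves (9).

*Step 3: There are not that many.* Let $\nu$ be the matrix Cauchy law [19, Ch. 4], with density $\gamma_n\eta^{-dm}|I+W^{\mathrm T}W/\eta^2|^{-n/2}$. By Stirling's formula, its constant satisfies

$$\gamma_n=\pi^{-dm/2}\prod_{j=0}^{m-1}\frac{(\frac{n-j}2-1)!}{(\frac{m-j}2-1)!}\ge(n/C)^{dm/2}.$$

Put $\mathcal Z(W')=\prod_i\big(1+\eta^2\phi(Y_i(W'))\big)$. For fixed $W'$ with $\|W'\|\le R+1$, Lemma 1(b) gives $\mathbb E\mathcal Z(W')\le e^{Cn}$. By Markov's inequality, with probability tending to one,

$$\int_{\|W'\|\le R+1}\mathcal Z\,d\nu\le e^{Cn}.\tag{12}$$

We bound this integral from below on the ellipsoid $\mathcal E=\{W+H:\|HQ^{1/2}\|\le\eta/L\}$. Let $J_0=\{i:\sigma(Y_i)\le\eta\}$. Passing from $W$ to $W+H$ multiplies each singular value of $Y_i$ by at most $1+\|G_iHM_i^{-1/2}\|$. By (7) and Lemma 2, $\sum_{J_0}\|G_iHM_i^{-1/2}\|^2\le Cn$ on $\mathcal E$. Since $|J_0|\le Kn$,

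$$\log\mathcal Z\ge\sum_{i\in J_0}\log\big(\eta^2\phi(Y_i(W))\big)-Cn\qquad\text{on }\mathcal E .$$

Write $h=\log\eta^{-2}$ and $\theta_a=\log\lambda_a$. The volume of $\mathcal E$ is at least $(\eta/L)^{dm}(Cn)^{-dm/2}|Q|^{-d/2}$. By (8) and $\|W\|\le R$, the determinant in the density of $\nu$ is at most $\prod_aCL\min(\lambda_a,\eta^{-2})$ on $\mathcal E$. Inactive indices have $\theta_a\le4\log L$. Thus (12) implies

$$\frac1n\sum_{J_0}\log(\eta^2\phi(Y_i))\le\sum_{a\text{ active}}\frac{\theta_a+\min(\theta_a,h)}2+C\log L\le\sum_{a\text{ active}}(0.9\,\theta_a+0.1\,h)+C\log L.\tag{13}$$

For the opposite bound, let $f(t)=\frac{10}{11}\log(1/t)-h/3$, which is positive and decreasing on $(0,\eta]$. Since $q\ge3$, each $i\in J_0$ satisfies

$$\log(\eta^2\phi(Y_i))\ge\sum_{b:\,\sigma_b\le\eta}(q+2b-2)f(\sigma_b).$$

Give $\sigma_b$ the weight $q+2b-2$. As $\sum_{b\le s}(q+2b-2)=s(s+q-1)$, (9) says that the singular values in $(0,t_a]$ have total weight at least $1.98\,an$. Since $t_1\le t_2\le\cdots$, summation by parts gives

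$$\frac1n\sum_{J_0}\log(\eta^2\phi(Y_i))\ge1.98\sum_{a\text{ active}}f(t_a)\ge\sum_{a\text{ active}}(0.9\,\theta_a+0.24\,h)-C\log L.\tag{14}$$

Finally, $h\ge\delta\log n\gg\log L$. So (13) and (14) are compatible only if no index is active. □

A class with $s$ small singular values imposes $s(s+q-1)$ approximate equations on $W$. Step 2 says that a stable arrangement of poles needs almost twice as many equations as unknowns. Step 3 says that random data does not permit such a coincidence.

### 3.3 The Influence of a Single Class

Inside $\mathcal D$, few classes are nearly singular, and they barely interact. For any family $\xi=(\xi_i)$ of $k\times m$ matrices, put $V_\xi(W)=\frac1c\sum_iG_i^{\mathrm T}\xi_i-\nabla U(W)$.

**Lemma 4.** *Let $W,W'\in\mathcal D$, write $Y_i'=Y_i(W')$, and let $J\supseteq J(W)\cup J(W')$ with $|J|\le3n/L$. Suppose that $\xi_i=\psi(Y_i)$ and $\xi_i'=\psi(Y_i')$ for $i\notin J$. Put*

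$$\Delta=V_\xi(W)-V_{\xi'}(W'),\qquad e_i=(Y_i+\eta^2\xi_i)-(Y_i'+\eta^2\xi_i').$$

*Then*

$$\Delta=W-W'+\tfrac1cG_J^{\mathrm T}(\xi_J-\xi_J')+o(\|W-W'\|),\tag{15}$$

$$\|e_J\|\le o(\eta^2)\|\xi_J-\xi'_J\|+C\sqrt n\,\|\Delta\|.\tag{16}$$

**Proof.** We have $V_\xi(W)=V(W)+\frac1c\sum_JG_i^{\mathrm T}(\xi_i-\tilde\psi(Y_i))$. The map $W\mapsto\frac1c\sum_JG_i^{\mathrm T}\tilde\psi(Y_i)$ has Lipschitz constant at most $C\eta^2/\Lambda^2=o(1)$. Together with Lemma 2(c), this gives (15). In particular, $\|W-W'\|\le2\|\Delta\|+C\sqrt n\,\|\xi_J-\xi_J'\|/c$. Multiplying (15) by $G_J$ and using $G_JG_J^{\mathrm T}=n(I+o(1))$ gives (16). □

We now build a reference point that exists whether or not $\hat\mu$ has a local maximum. Fix $z\in(1,2]$; constants may depend on $z$. Let $\varphi(Y)$ be obtained from $Y$ by replacing each singular value $\sigma$ by $\min\{1/\sigma,\ \sigma/(z\eta)^2\}$. Then $\varphi=\psi$ when $\sigma(Y)\ge z\eta$, and $\|\varphi\|\le C/\eta$.

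The map $\varphi$ is $(z\eta)^{-2}$-Lipschitz. Indeed, a Lipschitz function of a symmetric matrix keeps its constant in the Frobenius norm [20, Section VII.5]. Apply this to the odd extension of the scalar function and to the matrix $\left[\begin{smallmatrix}0&Y\\Y^{\mathrm T}&0\end{smallmatrix}\right]$.

For a set $B$ of classes, of fixed size $r\ge0$, let $U^B$ be $U$ with $\hat\Sigma$ replaced by $\hat\Sigma-\frac1c\sum_B\hat\Sigma_i$. This changes $\hat\Sigma$, $\nabla U$, and $\nabla^2U$ by $O(\eta^2)$ in operator norm. Define

$$V^B(W)=\frac1c\sum_{i\notin B}G_i^{\mathrm T}\varphi(Y_i)-\nabla U^B(W).$$

By (15), the map $W\mapsto W-V^B(W)$ is $(z^{-2}+o(1))$-Lipschitz on $\mathcal D$. By Lemma 2, $\|V^B(0)\|\le\|V(0)\|+o(\eta)=o(\eta^{0.9})$. The map is therefore a contraction of $\mathcal D$, and $V^B$ has a unique zero $W^B\in\mathcal D$, with

$$\|W^B\|\le C\|V(0)\|+o(\eta).\tag{17}$$

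On outcomes where $V^B$ does not have exactly one zero in $\mathcal D$, set $W^B=0$. Then, given the class parameters, $W^B$ is independent of $(S_i,G_i)_{i\in B}$.

Write $W^0$ for $W^\emptyset$, and define

$$\hat Y_i=Y_i(W^0)+\eta^2\varphi(Y_i(W^0)),\qquad N(y)=\#\{i:\sigma(\hat Y_i)\le y\eta\}.$$

Finally, put

$$\tau_n=c\Big(\frac nc\Big)^{q/2},\qquad \kappa=\frac{2^q}{q!}\,\mathbb E\big(g^{\mathrm T}\Phi_1^{-1}g\big)^{q/2},\tag{18}$$

where $g\sim\mathcal N(0,\Gamma^{-1})$ is independent of $\Phi_1$. In this form, $\kappa$ does not depend on the signal coordinates.

**Theorem 2 (Poisson Law).** *Fix $y>0$. If $\tau_n\to\tau<\infty$, then $N(y)$ converges in law to a Poisson variable with mean $\kappa\tau(y/2)^q$. If $\tau_n\to\infty$, then $N(y)/\tau_n\to\kappa(y/2)^q$ in probability.*

**Proof.** Fix $B$ of size $r$. By independence, $\|Y_i(W^B)\|^2\le L$ for $i\in B$ with overwhelming probability. Recall that

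$$\nabla U=[0,I_d]\,\hat\Sigma T^{\mathrm T}(T\hat\Sigma T^{\mathrm T})^{-1},\qquad \ell\hat\Sigma_iT^{\mathrm T}=[S_i,G_i]^{\mathrm T}Y_i .$$

Hence

$$\|(\nabla U-\nabla U^B)(W^B)\|\le C\sqrt{nL}/c.\tag{19}$$

Since $V^\emptyset(W^0)=0$, it follows that $\|V^B(W^0)\|\le C\sqrt n/(c\eta)+o(\|W^0-W^B\|)$. The contraction property then gives $\|W^0-W^B\|\le C\eta/\sqrt n$.

Apply Lemma 4 to $W^0$ and $W^B$, with $J=J(W^0)\cup J(W^B)\cup B$. Take $\xi_i=\varphi(Y_i(W^0))$ for all $i$. Take $\xi_i'=\varphi(Y_i(W^B))$ for $i\notin B$, and $\xi_i'=0$ for $i\in B$. Then $\|\xi_J-\xi_J'\|\le C/\eta$, and $\|\Delta\|$ is bounded by (19). So (16) gives, with overwhelming probability,

$$\hat Y_i=Y_i(W^B)+o(\eta),\qquad i\in B .$$

Given the class parameters and $W^B$, the matrices $Y_i(W^B)$ with $i\in B$ are independent, and their rows are Gaussian with covariance $\Phi_i+o(1)$. By Lemma 1(a) and the independence of the $\Phi_i$,

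$$\mathbb P\big(\sigma(\hat Y_i)\le y\eta\text{ for all }i\in B\big)=(1+o(1))\big(\kappa(y/2)^q\eta^q\big)^r .$$

Thus the $r$th factorial moment of $N(y)$ is $(1+o(1))(\kappa(y/2)^q\tau_n)^r$. The first claim follows by the method of moments, and the second by Chebyshev's inequality. □

### 3.4 The Existence Threshold

**Theorem 3 (Existence and Uniqueness).** *In the model of Section 2, let $m\ge1$ and $q\ge2$, and suppose that $\tau_n\to\tau\in[0,\infty]$. Let $\mathcal M$ be the number of local maxima of $\hat\mu$ in $\mathcal W$. Then*

$$\mathbb P(\mathcal M=1)\to e^{-\kappa\tau},\qquad \mathbb P(\mathcal M=0)\to1-e^{-\kappa\tau}.$$

*On the event that it exists, the local maximum satisfies $\|W\|=O_{\mathbb P}(\sqrt{n/c})$.*

**Proof.** For $q=2$ we have $\tau_n=n$, and the claim is proved in Appendix IV. Let $q\ge3$. By Theorem 1, it suffices to work in $\mathcal D$.

*Necessity.* Let $W\in\mathcal D$ be a local maximum. Differentiating as in the proof of Lemma 4 gives

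$$\nabla^2F[H]=(1+o(1))\|H\|^2+\frac1c\sum_{i\in J(W)}\rho''(Y_i)[G_iH].$$

Fix $j\in J(W)$, and let $u_1,v_1$ be the singular vectors belonging to $\sigma(Y_j)$. By Lemma 2(a), there is an $H$ with $G_jH=u_1v_1^{\mathrm T}$, with $G_iH=0$ for the other $i\in J(W)$, and with $\|H\|^2=(1+o(1))/n$. By (4), the $j$th summand equals $-\sigma(Y_j)^{-2}$. Hence

$$\sigma(Y_j)\ge(1-o(1))\eta\qquad\text{for all }j.\tag{20}$$

Apply Lemma 4 to $W$ and $W^0$, with $J=J(W)\cup J(W^0)$, $\xi_i=\psi(Y_i)$, and $\xi_i'=\varphi(Y_i(W^0))$. Here $\Delta=0$ and $e_i=Y_i+\eta^2\psi(Y_i)-\hat Y_i$. We claim that

$$\eta^2\|\xi_i-\xi_i'\|\le C\|e_i\|+C\eta\,\mathbf 1\{\sigma(\hat Y_i)\le5\eta\}.$$

By (20), the left side never exceeds $C\eta$. So we may assume $\|e_i\|\le\eta$ and $\sigma(\hat Y_i)>5\eta$. Since $\eta^2\|\psi(Y_i)\|_2\le2\eta$, we then have $\sigma(Y_i)\ge2\eta$ and $\xi_i=\varphi(Y_i)$. The Lipschitz bound gives $\eta^2\|\xi_i-\xi'_i\|\le z^{-2}(\|e_i\|+\eta^2\|\xi_i-\xi_i'\|)$, which proves the claim. Inserting it into (16), we get

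$$\|e_J\|^2\le o(\eta^2)\,N(5).\tag{21}$$

The singular values of $Y_i+\eta^2\psi(Y_i)$ have the form $\sigma+\eta^2/\sigma\ge2\eta$. For $y<2$, each class counted by $N(y)$ therefore has $\|e_i\|\ge(2-y)\eta$. Such a class lies in $J$, because $\sigma(Y_i(W^0))\le\sigma(\hat Y_i)$. So the existence of a local maximum forces

$$N(y)\le o(1)\,N(5).\tag{22}$$

If $\tau=\infty$, Theorem 2 shows that (22) has vanishing probability, and we are done. If $\tau<\infty$, then $N(5)$ is tight, so (22) forces $N(y)=0$ outside an event of vanishing probability. Letting $y\uparrow2$ gives

$$\limsup\mathbb P(\mathcal M\ge1)\le e^{-\kappa\tau}.$$

*Sufficiency.* Let $\tau<\infty$ and $y>2$. Choose $z$ with $z+1/z<y$, and suppose that $N(y)=0$. The map $Y\mapsto Y+\eta^2\varphi(Y)$ acts on singular values by an increasing function that sends $z\eta$ to $(z+1/z)\eta$. Hence $\sigma(Y_i(W^0))>z\eta$ for all $i$, and $\nabla F=V^\emptyset$ near $W^0$. The contraction property gives $\nabla^2F(W^0)\succ0$. So $W^0$ is a strict local maximum of $\hat\mu$.

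*Uniqueness.* Still assuming $N(y)=0$, let $W$ be any local maximum in $\mathcal D$. By (21) and tightness, outside an event of vanishing probability, each $\sigma=\sigma(Y_i)$ with $i\in J$ satisfies

$$\sigma+\eta^2/\sigma>(z+1/z)\eta .$$

By (20), $\sigma>\eta/z$, and therefore $\sigma>z\eta$. The same is trivially true for $i\notin J$. Thus $V^\emptyset(W)=0$ and $W=W^0$.

We have shown that $W^0$ is the only local maximum with probability at least $e^{-\kappa\tau(y/2)^q}-o(1)$. Letting $y\downarrow2$ proves both limits.

Finally, $\nabla U(0)=O(\eta)$. Since $G_i$ is independent of $S_i$, we also have $\mathbb E\|\frac1c\sum_iG_i^{\mathrm T}\tilde\psi(S_i)\|^2\le C\eta^2$. So (17) gives $\|W^0\|=O_{\mathbb P}(\eta)$ for each $z$. The limiting probability of a local maximum other than $W^0$ is arbitrarily small when $y$ is close to $2$, which gives the rate. □

**Corollary 1.** *The $\mu$-measure has a consistent local maximum, with probability tending to one, if and only if $q\ge3$ and $c/n^{q/(q-2)}\to\infty$. If $c\sim n^\alpha$ with $\alpha>1$, this means that*

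$$\ell>m+\frac{2\alpha}{\alpha-1}.$$

**Proof.** Each condition is equivalent to $\tau_n\to0$. Apply Theorem 3 along subsequences. □

The mechanism can be seen in one dimension. Suppose the other classes would leave a given class with spread $\hat\sigma$. Changing this spread to $\sigma$ costs them only $(\sigma-\hat\sigma)^2/2n$, because there are about $n$ noise directions to use. The class itself contributes $c^{-1}\log\sigma$ to $F$. A balance requires $\sigma+\eta^2/\sigma=\hat\sigma$, which is impossible if $\hat\sigma<2\eta$. Theorem 3 shows that one such class out of $c$ removes the local maximum, and that no other local maximum in $\mathcal W$ takes its place.

## 4 An Example

Take one signal coordinate, with unit within-class variance and between-class variance $\beta$. Then $\Gamma=\beta/(1+\beta)$ and $\kappa=(2/\Gamma)^{q/2}/(q/2)!$. With five samples per class, the probability that IDA has a solution in $\mathcal W$ is

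$$\exp\!\big(-2(1+1/\beta)^2\,n^2/c\big)+o(1).$$

The constant stays away from zero as $\beta\to\infty$, so well-separated classes do not remove the difficulty.

Table 1 lists the threshold for several class sizes. The exponents hold for every $m$. The last column evaluates the limit formula and is not a simulation.

TABLE 1
The Number of Classes Required by IDA

| Samples per class | Threshold for $c$ | $c$ at which $e^{-\kappa\tau_n}=\frac12$ ($m=\beta=1$, $n=100$) |
|---|---|---|
| $m+2$ | no polynomial suffices | – |
| $m+3$ | $n^3$ | $7.5\times10^7$ |
| $m+4$ | $n^2$ | $1.2\times10^5$ |
| $m+6$ | $n^{3/2}$ | $3.9\times10^3$ |

## 5 Discussion

### 5.1 Shrinkage

The threshold comes from the objective, and not from a lack of information in the data. A standard argument shows that a vanishing amount of shrinkage [5] removes it.

**Proposition 2.** *Replace $\hat\Sigma_i$ in (1) by $\hat\Sigma_i+\lambda\hat\Sigma$, where $1/c\le\lambda\to0$. Then every global maximizer is consistent, for all $q\ge2$ and $n^{1+\delta}\le c\le n^{1/\delta}$.*

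**Proof.** Normalize $T\Sigma T^{\mathrm T}=I$. By Lemma 2(a), replacing $T\hat\Sigma T^{\mathrm T}$ by $I$ changes the objective by $O(\eta)$. The variables $\log|T\hat\Sigma_iT^{\mathrm T}+\lambda I|$ are independent, with subexponential norm $O(\log c)$. Bernstein's inequality and a net, as in Appendix II, show that their average is within $o(1)$ of its mean, uniformly in $T$.

As $\lambda\to0$, the objective therefore converges uniformly, up to an additive constant, to

$$\mu(W)=\tfrac12\big[\log|\Phi+W^{\mathrm T}W|-\mathbb E\log|\Phi_i+W^{\mathrm T}W|\big].$$

Now $\frac{d}{dt}\mu(tW)=-t\operatorname{tr}[W\Gamma(t^2W^{\mathrm T}W)W^{\mathrm T}]$. Hence $\mu(W)\le\mu(0)-\min(\|W\|^2,1)/C$. By continuity, the bound $\mu(0)-1/C$ also holds for subspaces that are not of the form $[I_m,W^{\mathrm T}]$. □

In [1], shrinkage is reserved for the case where $m$ exceeds the ranks of the class covariances. Theorem 3 shows that it is needed much earlier.

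### 5.2 Scope

Theorem 3 covers all subspaces whose largest principal angle with the signal subspace is bounded away from $90^\circ$. It makes no claim about subspaces that asymptotically miss a signal direction altogether, or about the iterates of a particular optimizer. We have assumed Gaussian classes of equal size, a feature dimension equal to the signal dimension, and polynomial growth of $c$.

## 6 Conclusion

With singular class covariances, the $\mu$-measure is unbounded, and it need not have an informative local maximum. Existence is decided by the few classes whose samples happen to be nearly degenerate in the feature space. In the critical window, their number is asymptotically Poisson. This gives the existence probability $e^{-\kappa\tau}$ and the threshold $c\asymp n^{q/(q-2)}$ for $m+q$ samples per class. Above the threshold, the informative local maximum is unique and converges at the rate $\sqrt{n/c}$.

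## APPENDIX I: PROOF OF LEMMA 1

Write $Y=Y_0A^{1/2}$ with $Y_0$ standard Gaussian, and let $M_0=Y_0^{\mathrm T}Y_0$. By [21, Ch. 3], the ordered singular values of $Y_0$ have density proportional to

$$\prod_b\sigma_b^{q-1}e^{-\sigma_b^2/2}\prod_{b<b'}(\sigma_{b'}^2-\sigma_b^2)\le\prod_b\sigma_b^{q+2b-3}e^{-\sigma_b^2/2}.$$

The singular values of $Y$ differ from these by bounded factors, which proves (b).

By dominated convergence, $\mathbb P(\sigma_1\le t)\sim K_0t^q$ for some $K_0>0$. The displayed bound gives $\mathbb P(\sigma_2\le\sqrt t)=O(t^{q+1})$. (Terms involving $\sigma_2$ are absent if $m=1$.) The right singular vector $v$ belonging to $\sigma_1$ is uniform and independent of the singular values, and

$$\sigma(Y)^{-2}=\sigma_1^{-2}\,v^{\mathrm T}A^{-1}v+O(\sigma_2^{-2}).$$

Hence $\mathbb P(\sigma(Y)\le t)\sim K_0t^q\,\mathbb E(v^{\mathrm T}A^{-1}v)^{q/2}$, uniformly in $A$.

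To find $K_0$, apply the same reasoning to $(M_0^{-1})_{11}$, whose reciprocal is $\chi^2_q$. With $v_1$ the first coordinate of $v$, this gives $K_0\mathbb E|v_1|^q=1/(2^{q/2}(q/2)!)$. By homogeneity, $v$ may be replaced by $g$ in the ratio $\mathbb E(v^{\mathrm T}A^{-1}v)^{q/2}/\mathbb E|v_1|^q$. The duplication formula gives $2^{q/2}(q/2)!\,\mathbb E|g_1|^q=q!$, and (a) follows. ■

## APPENDIX II: PROOF OF LEMMA 2

**Part (a).** Split the data into $\ell$ groups, each containing one sample from every class. Each group consists of $c$ independent, centered, sub-Gaussian vectors with covariance $\Sigma$. Its sample mean and second moment therefore have error $O(\eta)$ with probability $1-O(e^{-n})$ [18, Ch. 4]. This gives the bound on $\hat\Sigma$.

The bounds on $S_i$ and $G_iG_j^{\mathrm T}$ follow from Gaussian and subexponential tails and a union bound. The singular values of $G_J$ lie within $\sqrt{k|J|}+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$. Take $t^2=4|J|\log c+L$ and sum over $J$.

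Differentiating $U$ and using (a), we obtain

$$\nabla U=W(\Phi+W^{\mathrm T}W)^{-1}+O(\eta)\ \text{ on }\mathcal W,\qquad D(\nabla U)[H]=H\Phi^{-1}+o(\|H\|)\ \text{ on }\mathcal D.\tag{23}$$

**Nets.** We take $c^{-10}$-nets for $W\in\mathcal W$ and for $H,H'$ in the unit ball. They have $e^{O(n\log c)}=e^{o(nL)}$ points. Under (a), the averages considered below are $O(c^3)$-Lipschitz, so it suffices to control them on the nets.

**The counts.** For fixed $W$, the number of classes with $\sigma(Y_i)<2\Lambda$ is binomial. By Lemma 1(a), its mean is at most $Cc\Lambda^q\le Cn\eta^{0.4}$. It exceeds $Kn$ with probability at most $(C\eta^{0.4})^{Kn}$. For large $K$, this beats the size of the net, so $|J(W)|\le Kn$ on $\mathcal W$.

Taking $W=0$, the same binomial bound shows that, with overwhelming probability, at most $n/2L$ classes have $\sigma(S_i)<2\Lambda$. For $W\in\mathcal D$, every other member of $J(W)$ lies in $J'=\{i:\|G_iW\|\ge\Lambda\}$. By (a), $|J'|\Lambda^2\le C(n+|J'|L)\eta^{1.8}$. Hence $|J'|\le Cn\eta^{0.2}$, and $|J(W)|\le n/L$.

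**Concentration.** We use Bernstein's inequality [22, Ch. 2] in the following form. Suppose independent variables satisfy $\mathbb E|X_i|^p\le p!\,\omega^2\beta^{p-2}$ for all integers $p\ge2$. Then the average of $c$ of them is within $C(\omega\eta\sqrt L+\beta\eta^2L)$ of its mean, except with probability $2e^{-nL}$.

Since $q\ge3$, we have $\mathbb E\sigma(Y_i)^{-5/2}\le C$. By Hölder's inequality, the condition holds with $\omega=C/\Lambda$ and $\beta=C/\Lambda^2$ for

$$(1+\|G_iH\|^2)\,\bar\sigma(Y_i)^{-2}\qquad\text{and}\qquad\langle G_iH',D\tilde\psi(Y_i)[G_iH]\rangle .$$

Their averages thus deviate by $o(1)$. It holds with $\omega=C$ and $\beta=C/\Lambda$ for $\langle G_iH,\tilde\psi(Y_i)\rangle$, whose average deviates by $O(\eta\sqrt L)$.

**The means.** The first of these three variables has bounded mean.

For the third, Gaussian regression gives $\mathbb E[G_i\mid Y_i,\Phi_i]=Y_i(\Phi_i+W^{\mathrm T}W)^{-1}W^{\mathrm T}$. Since $Y^{\mathrm T}\psi(Y)=I$,

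$$\mathbb E\,G_i^{\mathrm T}\psi(Y_i)=W\,\mathbb E(\Phi_i+W^{\mathrm T}W)^{-1}.$$

By Hölder's inequality, replacing $\psi$ by $\tilde\psi$ changes the mean by at most

$$C\big(\mathbb E[\sigma(Y_i)^{-4/3};\,\sigma(Y_i)<\Lambda]\big)^{3/4}\le C\Lambda^{5/4}=C\eta .$$

With (23), this proves (b).

The second variable is bounded in $L^{6/5}(\mathbb P)$. For $W\in\mathcal D$, its difference from $\langle G_iH',D\psi(S_i)[G_iH]\rangle$ tends to zero in probability, uniformly in $W,H,H'$. So the two means differ by $o(1)$. Averaging (3) over $G_i$, the latter mean is

$$(q-2)\,\mathbb E\big\langle H',H(S_i^{\mathrm T}S_i)^{-1}\big\rangle=\big\langle H',H\,\mathbb E\Phi_i^{-1}\big\rangle,$$

where we used the inverse Wishart mean $\Phi_i^{-1}/(q-2)$. With (23) and $\Gamma=I$, this proves (c). ■

## APPENDIX III: PROOF OF LEMMA 3

Fix all the choices, and let $f(G_J)$ be the sum to be bounded. Let $\mathcal R_i$ and $\mathcal T_i$ be defined without class $i$, and put $\mathcal X_i=B_i\mathcal R_iB_i^*$. The Woodbury identity gives

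$$B_i\mathcal RB_i^*=\mathcal X_i(I+\mathcal X_i)^{-1}.$$

Given $\mathcal R_i$, the entries of $\mathcal X_i$ are quadratic or bilinear forms in the independent standard Gaussian columns of $G_i^{\mathrm T}O_i$. The conditional mean of $\mathcal X_i$ is right multiplication by $D_i^{\mathrm T}\mathcal T_iD_i$. Each entry has standard deviation at most $C\sqrt n\,\|D_i\|^2/\epsilon=O(L/\sqrt n)$.

The operator $\mathcal R-\mathcal R_i$ has bounded rank and bounded norm, so $\|\mathcal T-\mathcal T_i\|\le C$. The map $A\mapsto A(I+A)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. Summing over $i$ gives $\mathbb Ef\le CL\sqrt n$.

Let $\mathcal B$ be the stack of the operators $B_i$. In the Frobenius norm, it is a $C\sqrt{L/n}$-Lipschitz function of $G_J$. By the resolvent identity, so are $\mathcal R$ and

$$\mathcal B\mathcal R\mathcal B^*=I-\epsilon(\epsilon I+\mathcal B\mathcal B^*)^{-1}.$$

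Summing the norms of at most $Kn$ diagonal blocks costs a factor $C\sqrt n$, and so does taking the partial trace. Also, $\sum_i\|D_i\|^2\le CL$. Hence $f$ is $CL^{3/2}$-Lipschitz, and Gaussian concentration [22, Ch. 5] gives

$$\mathbb P(f>n^{3/4}/2)\le\exp\big(-n^{3/2}/(CL^3)\big).$$

There are $e^{O(n\log c)}$ choices of $a$, $J$, and the $s_i$, together with points of $c^{-10}$-nets for the $O_i$ and $D_i$. Under Lemma 2(a), passing to these nets changes $f$ by $o(1)$. A union bound completes the proof. ■

## APPENDIX IV: PROOF OF THEOREM 3 FOR $q=2$

Put $t=\eta\,n^{-1/10}$. By Lemma 1(a), for fixed $W\in\mathcal W$, the expected number of classes with $\sigma(Y_i)<2t$ is $O(n^{4/5})$. The variable $\max(\sigma(Y_i),t)^{-2}$ is bounded by $t^{-2}$ and has mean $O(\log c)$. The binomial bound, Bernstein's inequality, and the nets of Appendix II give, with overwhelming probability and for all $W\in\mathcal W$,

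$$|J|\le Kn,\qquad\frac1c\sum_{i\notin J}\sigma(Y_i)^{-2}\le CLn^{1/5},\qquad\text{where }J=\{i:\sigma(Y_i)<t\}.\tag{24}$$

Suppose $W\in\mathcal W$ is a local maximum. Fix a unit vector $v\in\mathbb R^m$, and put $w_i=v^{\mathrm T}M_i^{-1}v/c$ and $w=\sum_iw_i$. Now $P$ has rank one. By (5), the class terms of $\nabla^2F[xv^{\mathrm T}]$ add up to $x^{\mathrm T}\mathcal Hx$, where

$$\mathcal H=\sum_iw_i\,G_i^{\mathrm T}(p_ip_i^{\mathrm T}-y_iy_i^{\mathrm T})G_i$$

and each pair $p_i,y_i\in\mathbb R^k$ is orthonormal.

Since $U=\rho(\hat\Sigma^{1/2}T^{\mathrm T})$, (5) also shows that $\nabla^2U[xv^{\mathrm T}]\ge\|x\|^2/C$ on a subspace of codimension at most $m$. This form is bounded everywhere. Hence $\nabla^2F\succeq0$ implies

$$\mathcal H\succeq-CI,\qquad\operatorname{tr}\mathcal H\ge n/C .\tag{25}$$

Lemma 2(a) gives $\operatorname{tr}\mathcal H\le2w\sqrt{nL}$, so $w\ge\sqrt{n/L}/C$. By (24), $w_J=\sum_Jw_i$ equals $(1-o(1))w$. The proof of (7) used only Lemma 2(a). It shows that the weights $\omega_i=w_i/w_J$, for $i\in J$, are at most $CL/n$.

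Let $J_1\subset J$ consist of the $r=\lceil n/L^2\rceil$ classes of largest weight. Then

$$\frac r{Kn}\le\sum_{J_1}\omega_i\le\frac CL .$$

Let $\Pi$ project onto the $r$-dimensional span of the vectors $G_i^{\mathrm T}y_i$ with $i\in J_1$. We claim that, with overwhelming probability,

$$\sum_J\omega_i\|\Pi G_i^{\mathrm T}p_i\|^2-\sum_{J\setminus J_1}\omega_i\|\Pi G_i^{\mathrm T}y_i\|^2\le Cr/L\tag{26}$$

for all sets, weights, and orthonormal pairs that obey these bounds.

For a fixed choice, the squared norms in (26) are independent $\chi_r^2$ variables given $\Pi$. The left side has mean $r\sum_{J_1}\omega_i\le Cr/L$. By Bernstein's inequality, it exceeds its mean by $r/L$ with probability at most $\exp(-n^2/(CL^5))$. This survives a union bound over the $e^{O(n\log c)}$ sets and net points. Passing to the nets changes $\Pi$ negligibly, because its spanning vectors are nearly orthogonal by Lemma 2(a). This proves (26).

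The remaining terms of $J$ satisfy $\sum_{J_1}\omega_i\|G_i^{\mathrm T}y_i\|^2\ge r/(2K)$. By (24), the classes outside $J$ contribute at most $CLn^{6/5}=o(wr)$ to $\operatorname{tr}(\Pi\mathcal H)$. Therefore $\operatorname{tr}(\Pi\mathcal H)\le-wr/(3K)$ for large $n$. Since $w\to\infty$, this contradicts (25). Hence $\mathbb P(\mathcal M=0)\to1$. ■
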